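# Calmness and jumps of the optimal value in linear programming under matrix perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the optimal value of a finite linear program near an arbitrary solvable problem. The constraint matrix ranges over any prescribed set, the right-hand side and the cost vector are perturbed freely, and only solvable problems are taken into account. No constraint qualification is assumed, and the optimal sets may be unbounded. We show that the cluster values form an interval and give formulae for its endpoints. Each finite endpoint is the nominal objective value on a minimal face of the primal or the dual feasible set. Perturbed values approach this interval at a linear rate, with an explicit constant that depends only on the nominal problem. In particular, continuity and calmness are equivalent, from above and from below separately, and we obtain a necessary and sufficient condition for them. The main tool is a lower counterpart of Hoffman's bound: every small consistent perturbation of a system defining a polytope contains, up to a linear error, a Minkowski convex combination of certain distinguished faces. When the uncertain matrix entries form a prescribed pattern, the criterion involves the nominal data and the pattern only, and deciding it is coNP-complete.

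**Keywords.** Calmness, optimal value, linear programming, matrix perturbations, ill-posed problems

**Mathematics Subject Classification:** 90C31, 90C05, 49J53, 49K40

## 1 Introduction

This paper deals with the family of linear programs

$$\begin{array}{lll}\pi: & \text{minimize} & c'x\\ & \text{subject to} & a_t'x\le b_t,\quad t\in T:=\{1,\dots,m\},\end{array}\tag{1}$$

with $x\in\mathbb R^n$. We identify $\pi$ with $(A,b,c)$, where $A$ has rows $a_t'$. The vectors $b$ and $c$ vary freely, while $A$ is confined to a set $\mathcal A\subset\mathbb R^{m\times n}$. We fix a solvable nominal problem $\bar\pi=(\bar A,\bar b,\bar c)$, and our only assumption on $\mathcal A$ is that it contains $\bar A$. The choice $\mathcal A=\{\bar A\}$ gives canonical perturbations, and $\mathcal A=\mathbb R^{m\times n}$ gives full perturbations. Sparsity patterns, linked coefficients and nonlinear parametrizations of the matrix lie in between.

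The primal and dual feasible sets and the optimal value of $\pi$ are

$$\mathcal F(A,b):=\{x\mid Ax\le b\},\qquad \Lambda(A,c):=\{\lambda\ge 0\mid A'\lambda=-c\},$$
$$\vartheta(\pi):=\inf\{c'x\mid x\in\mathcal F(A,b)\}.$$

The dual problem maximizes $-b'\lambda$ over $\Lambda(A,c)$. Let $\Pi$ be the set of solvable problems with $A\in\mathcal A$. Following [10], we write $\vartheta^R$ for the restriction of $\vartheta$ to $\Pi$. Limits $\pi\to\bar\pi$ are always taken in $\Pi$, and limits $A\to\bar A$ in $\mathcal A$. With $0/0:=0$, the calmness moduli from above and from below are

$$\overline{\operatorname{clm}}\,\vartheta^R(\bar\pi):=\limsup_{\pi\to\bar\pi}\frac{\vartheta(\pi)-\vartheta(\bar\pi)}{\|\pi-\bar\pi\|},\qquad \underline{\operatorname{clm}}\,\vartheta^R(\bar\pi):=\limsup_{\pi\to\bar\pi}\frac{\vartheta(\bar\pi)-\vartheta(\pi)}{\|\pi-\bar\pi\|}.$$

The function is *calm from above* (*below*) when the corresponding modulus is finite, and *calm* when both are.

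Gisbert, Cánovas, Parra and Toledo [10] computed or estimated these moduli for $\mathcal A=\{\bar A\}$. In that case they are finite even at ill-posed problems, so that restriction to solvable problems gives a meaningful measure of stability where condition numbers are infinite. Ill-posed problems are common in practice [17]. Once the matrix moves, however, $\vartheta^R$ may be discontinuous. Our goal is to determine exactly when calmness survives, and what happens when it does not.

For every solvable $\bar\pi$ and every $\mathcal A\ni\bar A$ we prove the following.

- **The jumps are quantized** (Theorem 2). The cluster values of $\vartheta^R$ at $\bar\pi$ form an interval $[v^-,v^+]$. If $v^+$ is finite, it is the value of the nominal problem with some constraints turned into equations. If $v^-$ is finite, it is the value of the nominal problem with some constraints deleted. The candidate sets of constraints are the supports of nonnegative vectors in $\ker A'$ and in $\operatorname{range}A$, respectively, for $A\in\mathcal A$ near $\bar A$. A recession condition decides whether each endpoint is finite.
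- **Outside this interval the behavior is calm** (Theorem 3). The distance from $\vartheta^R(\pi)$ to $[v^-,v^+]$ is at most $(\kappa+o(1))\|\pi-\bar\pi\|$, where $\kappa$ is explicit and independent of $\mathcal A$.
- **Continuity at $\bar\pi$ is equivalent to calmness at $\bar\pi$** (Corollary 2), and both are characterized. There is no intermediate Hölder regime, however irregular $\mathcal A$ may be.

The freedom of $b$ and $c$ cannot simply be dropped from these statements (Example 3).

Earlier work on matrix perturbations follows three main lines. The first concerns regular problems, whose primal and dual optimal sets are both bounded. It includes the marginal value theorem of Williams [23], the continuity theorem of Martin [15], Robinson's characterization of stability [20] and Renegar's estimates [19]. See [11] for a recent treatment of worst-case sensitivity.

The second line gives sufficient conditions for continuity without regularity. A basic one is the rank condition of Dantzig, Folkman and Shapiro [7], and others are reviewed in [2, 22]. Lower semicontinuity of the feasible set relative to its domain is studied in [6], and calmness of the optimal set under full perturbations, for a unique nominal solution, in [5].

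The third line is singular perturbation theory [18, 1]. It constructs, under suitable assumptions, a limit program along one given ray of data.

For a fixed matrix, the analysis of [10] was continued in [9, 4], which deal with Lipschitz moduli. The closest antecedent of our equivalence between continuity and calmness is a theorem of Klatte [14]. It derives Lipschitz properties of the optimal value from upper semicontinuity when the feasible set mapping is polyhedral in the sense of Robinson [21]. Matrix perturbations destroy that polyhedrality. As far as we know, the three results above and the geometric theorem behind them are new for general $\mathcal A$.

Section 2 collects notation and defines $v^-$ and $v^+$. Section 3 proves the geometric theorem for bounded feasible sets and applies it to convex objectives. Section 4 treats arbitrary solvable linear programs. Section 5 gives a finite test for patterns of uncertain entries and determines the complexity of the decision problem. Section 6 summarizes the results and compares them with the regular case.

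## 2 Preliminaries

We write $\operatorname{conv}$, $\operatorname{cone}$, $\operatorname{ri}$ and $\operatorname{rec}$ for convex hull, convex conical hull, relative interior and recession cone, with $\operatorname{cone}\emptyset=\{0\}$. The support of a vector is denoted by $\operatorname{supp}$. For $K\subset T$, the matrix $A_K$ consists of the rows indexed by $K$, and $\operatorname{cone}A_K:=\operatorname{cone}\{a_t,\ t\in K\}$.

The space $\mathbb R^n$ carries an arbitrary norm, with closed unit ball $\mathbb B$, distance $d$ and dual norm $\|\cdot\|_*$. Euclidean distance is denoted by $d_2$. We put

$$\|A\|:=\max_{t\in T}\|a_t\|_*,\qquad \|\pi\|:=\max\{\|A\|,\|b\|_\infty,\|c\|_*\}.$$

Besides linear programming duality, we use the following standard facts.

**(F1)** (Hoffman [12].) For each matrix $M$ there is $H>0$ such that $d(x,\{z\mid Mz\le q\})\le H\|(Mx-q)_+\|_\infty$ for all $x$ and all $q$ for which the system is consistent.

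**(F2)** ([10, Theorems 1 and 2].) For a fixed matrix, the feasible set is continuous in the Painlevé–Kuratowski sense on the set of consistent right-hand sides. The optimal value is continuous on the convex set of solvable pairs $(b,c)$.

**(F3)** If a finite subset $V$ of a polyhedron meets all its minimal faces, then $G=\operatorname{conv}(V\cap G)+\operatorname{rec}G$ for every nonempty face $G$.

**(F4)** (Stiemke.) The cone $\{h\mid A_Kh\le0\}$ is a linear subspace if and only if $A'\mu=0$ for some $\mu\ge0$ with $\operatorname{supp}\mu=K$.

### 2.1 Faces, basic points and transported systems

Write $F:=\mathcal F(\bar A,\bar b)$ and $\Lambda:=\Lambda(\bar A,\bar c)$, and let $F^{op}$ and $\Lambda^{op}$ be the nominal optimal sets. The nominal slack of $z$ is $s(z):=\bar b-\bar Az$. For $K\subset T$ define the faces

$$F_K:=\{z\in F\mid s_t(z)=0,\ t\in K\},\qquad \Lambda_K:=\{\lambda\in\Lambda\mid\lambda_t=0,\ t\in K\}.$$

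For a nonempty face $G$ of $F$, let $J(G)$ be the set of indices active on all of $G$. Then $G=F_{J(G)}$, and the affine hull of $G$ is parallel to $\ker\bar A_{J(G)}$. Similarly, $J(z)$ denotes the active set at $z\in F$.

Each nonsingular square submatrix $\bar A_{DS}$, with row set $D$ and column set $S$, determines a *primal basic point* $x$ and a *dual basic point* $\lambda$ by

$$x_S=\bar A_{DS}^{-1}\bar b_D,\qquad \lambda_D=-(\bar A_{DS}')^{-1}\bar c_S,$$

all other coordinates being zero. The empty submatrix gives the zero vectors. Basic points need not be feasible. Every minimal face of $F$ contains a primal basic point, and every vertex of $\Lambda$ is a dual basic point. Let $R_P$ be the largest $\|x\|$ over primal basic points, let $R_D$ be the largest $\|\lambda\|_1$ over dual basic points, and set

$$\kappa:=R_P+R_D+R_PR_D.\tag{2}$$

A familiar device is to compensate a change of the matrix, at one point, by a change of the right-hand side. For $z\in F$ put

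$$b^A(z):=\bar b+(A-\bar A)z,\qquad \Phi_A(z):=\mathcal F(A,b^A(z))=\{x\mid A(x-z)\le s(z)\}.$$

Thus $z\in\Phi_A(z)$, with the same slack as in the nominal system. Since $s$ is affine, for every convex combination of points $z_i\in F$ we have

$$\sum_i\alpha_i\Phi_A(z_i)\subset\Phi_A\Big(\sum_i\alpha_iz_i\Big).\tag{3}$$

**Lemma 1** *If $z\in F_K$ and $w\in\operatorname{cone}A_K$, then $w'x\le w'z$ for all $x\in\Phi_A(z)$. Equivalently, $z$ is optimal for $(A,b^A(z),-w)$.*

**Proof.** Every such $x$ satisfies $A_K(x-z)\le0$. ■

### 2.2 Limiting supports and recession conditions

Let $\mathcal K^+$ be the family of those $K\subset T$ for which there are $A^r\to\bar A$ in $\mathcal A$ and $\mu^r\ge0$ with

$$(A^r)'\mu^r=0,\qquad \operatorname{supp}\mu^r=K.$$

Let $\mathcal K^-$ be the family of those $K\subset T$ for which there are $A^r\to\bar A$ in $\mathcal A$ and $h^r\in\mathbb R^n$ with

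$$A^rh^r\ge0,\qquad \operatorname{supp}(A^rh^r)=K.$$

Constant sequences are allowed, and both families contain $\emptyset$. Since $T$ is finite, for all $A\in\mathcal A$ near $\bar A$ the support of every nonnegative vector in $\ker A'$ belongs to $\mathcal K^+$.

We also need two *recession conditions*.

**(R⁺)** Whenever $F_K\ne\emptyset$ and $e\in\operatorname{rec}F_K$,
$$d_2\big(e,\{h\mid A_Kh\ge0\}\big)\to0\quad\text{as }A\to\bar A.$$

**(R⁻)** Whenever $\Lambda_K\ne\emptyset$ and $\mu\in\operatorname{rec}\Lambda_K$,
$$d_2\big(\mu,\{\eta\mid A'\eta=0,\ \eta_K\le0\}\big)\to0\quad\text{as }A\to\bar A.$$

They hold trivially when $F$, respectively $\Lambda$, is bounded. By polarity,

$$d_2\big(e,\{h\mid A_Kh\ge0\}\big)=\max\{-w'e\mid w\in\operatorname{cone}A_K,\ \|w\|_2\le1\}.\tag{4}$$

Define

$$v^+:=\max_{K\in\mathcal K^+,\ F_K\ne\emptyset}\ \min_{x\in F_K}\bar c'x\quad\text{if (R⁺) holds},\qquad v^+:=+\infty\quad\text{otherwise},\tag{5}$$

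$$v^-:=\min_{K\in\mathcal K^-,\ \Lambda_K\ne\emptyset}\ \max_{\lambda\in\Lambda_K}(-\bar b'\lambda)\quad\text{if (R⁻) holds},\qquad v^-:=-\infty\quad\text{otherwise}.\tag{6}$$

The inner problem in (5) is $\bar\pi$ with the constraints in $K$ turned into equations. The inner problem in (6) is the dual of $\bar\pi$ with those constraints deleted. Clearly $v^-\le\vartheta(\bar\pi)\le v^+$.

## 3 Perturbations of a bounded feasible set

In this section $F$ is nonempty and bounded. For a system $(A,b)$ we write

$$\varepsilon:=\max\{\|A-\bar A\|,\|b-\bar b\|_\infty\}.$$

In Lemma 2 and Theorem 1 the matrix $A$ is unrestricted.

Hoffman's bound shows that $\mathcal F(A,b)$ cannot be much larger than $F$. It can be much smaller, and we want to know how far it can collapse.

**Definition 1** A nonempty face $G$ of $F$ is *$A$-terminal* if $\{h\mid A_{J(G)}h\le0\}$ is a linear subspace of dimension $\dim G$.

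**Lemma 2** *There are $\varepsilon_0,C>0$, depending only on $(\bar A,\bar b)$, such that the following hold when $\varepsilon\le\varepsilon_0$.*

*(i) $\mathcal F(A,b)\subset F+C\varepsilon\mathbb B$.*

*(ii) For each $x\in\mathcal F(A,b)$ there is $z\in F$ with $\|z-x\|\le C\varepsilon$ and $\Phi_A(z)\subset\mathcal F(A,b)+C\varepsilon\mathbb B$.*

*(iii) If $G$ is $A$-terminal and $y\in G$, then $G\subset\Phi_A(y)+C\varepsilon\mathbb B$.*

**Proof.** All constants implicit in $O(\varepsilon)$ depend only on $(\bar A,\bar b)$.

(i) For $x\in\mathcal F(A,b)$, (F1) gives

$$d(x,F)\le H\varepsilon(1+\|x\|)\le H\varepsilon\big(1+\max_{z\in F}\|z\|+d(x,F)\big),$$

and (i) follows. In particular, the sets $\mathcal F(A,b)$ are uniformly bounded. So are the sets $\Phi_A(z)$, $z\in F$, because their systems are at distance $O(\varepsilon)$ from the nominal one.

(ii) By compactness there is $\delta>0$ such that $F_J\ne\emptyset$ whenever some $z\in F$ satisfies $s_t(z)\le2\delta$ for all $t\in J$. Put $\tilde s:=b-Ax\ge0$ and $J:=\{t\mid\tilde s_t\le\delta\}$. By (i), $F_J\ne\emptyset$ for small $\varepsilon$. Hence the system

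$$z\in F,\qquad s_t(z)\le\tilde s_t\quad(t\in J)$$

is consistent. The point $x$ violates it by $O(\varepsilon)$, and its matrix belongs to a fixed finite list. By (F1) it has a solution $z$ with $\|z-x\|=O(\varepsilon)$.

For $t\notin J$ we have $s_t(z)\le\tilde s_t+O(\varepsilon)$ and $\tilde s_t>\delta$. Therefore $s(z)\le(1+C_1\varepsilon)\tilde s$ for a constant $C_1$. It follows that, for every $y\in\Phi_A(z)$,

$$x+\frac{y-z}{1+C_1\varepsilon}\in\mathcal F(A,b),$$

and this point is within $O(\varepsilon)$ of $y$.

(iii) Let $J:=J(G)$. The subspace in Definition 1 must be $\ker A_J$, so $A_J$ and $\bar A_J$ have the same rank. The nonzero singular values of $A_J$ are then bounded away from zero. Consequently the orthogonal projection $Q$ onto $\ker A_J$ satisfies $\|Qh-h\|=O(\varepsilon)\|h\|$ for $h\in\ker\bar A_J$.

Fix $g\in\operatorname{ri}G$ and $\eta>0$ with $s_t(g)\ge\eta$ for $t\notin J$. Given $z\in G$ and $\theta\in[0,1]$, put $z_\theta:=(1-\theta)z+\theta g$ and $x:=y+Q(z_\theta-y)$. Then $A_J(x-y)=0$, and for $t\notin J$,

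$$a_t'(x-y)\le s_t(y)-s_t(z_\theta)+O(\varepsilon)\le s_t(y)-\theta\eta+O(\varepsilon).$$

A suitable $\theta=O(\varepsilon)$ gives $x\in\Phi_A(y)$ and $\|x-z\|=O(\varepsilon)$. ■

The next theorem is the main tool of the paper. Its proof builds a Markov chain on the vertices of $F$ whose recurrent classes span terminal faces. Only elementary facts about finite chains are needed; see [13].

**Theorem 1** *Let $F$ be nonempty and bounded. There are $\varepsilon_1,\gamma>0$, depending only on $(\bar A,\bar b)$, with the following property. For every consistent system $(A,b)$ with $\varepsilon\le\varepsilon_1$, there are $A$-terminal faces $G_1,\dots,G_k$ and weights $\alpha_i\ge0$ with $\sum_i\alpha_i=1$ such that*

$$\alpha_1G_1+\dots+\alpha_kG_k\subset\mathcal F(A,b)+\gamma\varepsilon\mathbb B.\tag{7}$$

**Proof.** Otherwise there are consistent systems $(A^r,b^r)$, at distances $\varepsilon_r\to0$, for which no inclusion (7) holds with $\gamma=r$. We shall obtain (7) along a subsequence with a fixed $\gamma$, which is a contradiction. Let $V$ be the vertex set of $F$ and write $\Phi_r:=\Phi_{A^r}$.

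*Step 1: the chain.* By Blaschke's selection theorem and Lemma 2(i), we may assume that, for each $y\in V$, the sets $\Phi_r(y)$ converge in the Hausdorff metric to a compact convex set $D_y$ with $y\in D_y\subset F$.

Choose $x_y\in\operatorname{ri}D_y$, and let $G_y$ be the smallest face of $F$ containing $x_y$. Then $D_y\subset G_y$ and $x_y\in\operatorname{ri}G_y$. Hence there is a stochastic matrix $P=(p_{yw})_{y,w\in V}$ such that

$$x_y=\sum_{w\in V}p_{yw}w,\qquad p_{yw}>0\iff w\in G_y.$$

Take $x_y^r\in\Phi_r(y)$ converging to $x_y$. Lemma 2(ii), applied to the system $(A^r,b^{A^r}(y))$, gives $z_y^r\in F$ with $z_y^r\to x_y$ and $\Phi_r(z_y^r)\subset\Phi_r(y)+C_2\varepsilon_r\mathbb B$, for a constant $C_2$. By (F2), applied to the linear system that defines the weights, we can write $z_y^r=\sum_wp^r_{yw}w$ with stochastic matrices $P^r\to P$. Now (3) yields

$$\sum_{w\in V}p^r_{yw}\Phi_r(w)\subset\Phi_r(y)+C_2\varepsilon_r\mathbb B,\qquad y\in V.\tag{8}$$

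Starting instead from any point of $\mathcal F(A^r,b^r)$, Lemma 2(ii) and (3) give probability vectors $q^r$ such that

$$\sum_{w\in V}q_w^r\Phi_r(w)\subset\mathcal F(A^r,b^r)+C\varepsilon_r\mathbb B.\tag{9}$$

*Step 2: if $y$ is recurrent for $P$, then $D_w=D_y=G_y$ for every vertex $w$ of $G_y$.* Let $\sigma(X,u):=\max_{x\in X}u'x$ denote the support function. Passing to the limit in (8), we get

$$\sigma(D_y,u)\ge\sum_wp_{yw}\,\sigma(D_w,u)\qquad\text{for all }y\in V,\ u\in\mathbb R^n.$$

Fix $u$ and a recurrent class. If a state minimizes $w\mapsto\sigma(D_w,u)$ over the class, this inequality shows that all its successors do too. By irreducibility the function is constant on the class. Since $u$ is arbitrary, $D_w$ is the same set for all $w$ in the class.

If $y$ is recurrent, each vertex $w$ of $G_y$ is a successor of $y$, and so $w\in D_w=D_y$. Thus $G_y\subset D_y$, which proves the claim.

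*Step 3: if $y$ is recurrent, then $G:=G_y$ is $A^r$-terminal for large $r$.* Put

$$J:=J(G),\qquad L:=\ker\bar A_J,\qquad N_r:=\{h\mid A_J^rh\le0\},$$

and let $Q$ be the orthogonal projection onto $L$.

We first show that $N_r\cap L^\perp=\{0\}$ for large $r$. For $t\notin J$, the slack of $x_y^r$ in the system of $\Phi_r(y)$ tends to $s_t(x_y)>0$. So there is $\eta>0$ such that $x_y^r+(N_r\cap\eta\mathbb B)\subset\Phi_r(y)$ for large $r$. If $N_r\cap L^\perp$ contained a vector of norm $\eta$ for infinitely many $r$, a cluster point $h\in L^\perp\setminus\{0\}$ would satisfy $x_y+h\in D_y=G$. This would give $h\in L$, which is impossible.

Next we show that $QN_r=L$ for large $r$. Otherwise, for infinitely many $r$ there is a unit vector $\ell^r\in L$ with $(\ell^r)'h\le0$ on $N_r$. Let $\ell\in L\setminus\{0\}$ be a cluster point of these vectors. For each vertex $w$ of $G$ we have $\Phi_r(w)-w\subset N_r$, and $\Phi_r(w)\to G$ by Step 2. Hence $\ell'(x-w)\le0$ for all $x\in G$ and all vertices $w$ of $G$. So $\ell'x$ is constant on $G$, that is, $\ell\in L^\perp$. This is again impossible.

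Now let $r$ be large and $h\in N_r$. Choose $\tilde h\in N_r$ with $Q\tilde h=-Qh$. Then $h+\tilde h\in N_r\cap L^\perp$, so $-h=\tilde h\in N_r$. Thus $N_r$ is a subspace, and $Q$ maps it isomorphically onto $L$. Its dimension is therefore $\dim G$.

*Step 4: absorption.* Let $U$ and $W$ be the sets of transient and recurrent states of $P$. For $\|u\|_*\le1$ put $f^r_y:=\sigma(\Phi_r(y),u)$. If $U\neq\emptyset$, (8) gives

$$f_U^r\ge P^r_{UU}f^r_U+P^r_{UW}f^r_W-C_2\varepsilon_r\mathbf 1.$$

The spectral radius of $P_{UU}$ is less than one. Hence, for large $r$, the matrices $(I-P^r_{UU})^{-1}=\sum_{j\ge0}(P^r_{UU})^j$ are nonnegative and uniformly bounded. Therefore

$$f_U^r\ge(I-P^r_{UU})^{-1}P^r_{UW}\,f_W^r-C_3\varepsilon_r\mathbf 1$$

for a constant $C_3$. The matrix multiplying $f^r_W$ is nonnegative, has row sums equal to one, and does not depend on $u$.

Combining this with (9), we obtain probability vectors $\alpha^r$ on $W$ and a constant $C_4$, all independent of $u$, such that

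$$\sigma(\mathcal F(A^r,b^r),u)\ge\sum_{w\in W}\alpha_w^rf_w^r-C_4\varepsilon_r.$$

If $U=\emptyset$, this follows directly from (9). For $w\in W$, Step 3 and Lemma 2(iii) give $f_w^r\ge\sigma(G_w,u)-C\varepsilon_r$. As $u$ is arbitrary, (7) holds for all large $r$ with the faces $G_w$, $w\in W$, and $\gamma=C_4+C$. ■

Theorem 1 involves no objective function, so it applies to all convex objectives at once.

**Corollary 1** *Let $F$ be nonempty and bounded, let $f:\mathbb R^n\to\mathbb R$ be convex, and put*

$$v_f:=\max_{K\in\mathcal K^+,\ F_K\neq\emptyset}\ \min_{F_K}f.$$

*There is $C_f$ such that all consistent systems $(A,b)$ near $(\bar A,\bar b)$ with $A\in\mathcal A$ satisfy*

$$\min_Ff-C_f\varepsilon\le\min_{\mathcal F(A,b)}f\le v_f+C_f\varepsilon.$$

*Moreover, $v_f$ is the upper limit of $\min_{\mathcal F(A,b)}f$ as such systems tend to $(\bar A,\bar b)$.*

**Proof.** The function $f$ is Lipschitz near $F$, so the first inequality follows from Lemma 2(i).

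For the second, take $G_i$ and $\alpha_i$ from Theorem 1, and let $z_i$ minimize $f$ on $G_i$. By (F4), $J(G_i)\in\mathcal K^+$ when $A$ is near $\bar A$. Thus $f(\sum_i\alpha_iz_i)\le v_f$, and $\sum_i\alpha_iz_i$ is within $\gamma\varepsilon$ of $\mathcal F(A,b)$.

Finally, let $K$ attain $v_f$, take $A^r,\mu^r$ as in the definition of $\mathcal K^+$, and fix $z\in F_K$. Each $x\in\Phi_{A^r}(z)$ satisfies $A_K^r(x-z)\le0$ and $(\mu^r)'A^r(x-z)=0$, hence $A^r_K(x-z)=0$. All cluster points of minimizers of $f$ on $\Phi_{A^r}(z)$ therefore lie in $F_K$. So the upper limit is at least $v_f$. ■

**Remark 1** Take $f=\|\cdot-z\|$ in Corollary 1. Then $d(z,\mathcal F(A,b))\to0$, along consistent systems with $A\in\mathcal A$, if and only if $z$ belongs to every nonempty $F_K$ with $K\in\mathcal K^+$. For bounded $F$, the inner limit of the feasible sets is thus a face of $F$, possibly empty. At each of its points the convergence is automatically of order $\varepsilon$.

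## 4 Calmness and jumps at an arbitrary solvable problem

We now drop the boundedness assumption. The first three propositions concern the behavior from above. The behavior from below will follow by duality.

**Proposition 1** *There is a sequence $\pi^r=(A^r,b^r,c^r)\to\bar\pi$ in $\Pi$ such that $\vartheta(\pi^r)\to v^+$ and $b^r=b^{A^r}(z^r)$ for some $z^r\in F$.*

**Proof.** Suppose that (R⁺) holds. Let $K$ attain the maximum in (5), take $A^r,\mu^r$ as in the definition of $\mathcal K^+$, and let $z$ minimize $\bar c'x$ on $F_K$. Then $-\bar c=\bar A'\lambda$ for some $\lambda$ supported in $J(z)$ with $\lambda_t\ge0$ for $t\notin K$.

Put $c^r:=-(A^r)'\lambda$, so that $c^r\to\bar c$. Adding a large multiple of $\mu^r$ to $\lambda$ shows that $-c^r\in\operatorname{cone}A^r_{J(z)}$. By Lemma 1, $z$ is optimal for $(A^r,b^{A^r}(z),c^r)$, and $(c^r)'z\to v^+$.

Suppose now that (R⁺) fails. By (4) there are $K$, $z\in F_K$, $e\in\operatorname{rec}F_K$, $\delta>0$, matrices $A^r\to\bar A$ and vectors $w^r\in\operatorname{cone}A^r_K$ such that $\|w^r\|_2\le1$ and $(w^r)'e\le-\delta$. Choose $\tau_r\to\infty$ with $\tau_r^2\|A^r-\bar A\|\to0$, fix $\bar\lambda\in\Lambda$, and set

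$$z^r:=z+\tau_r^2e\in F_K,\qquad b^r:=b^{A^r}(z^r),\qquad c^r:=-(A^r)'\bar\lambda-\tau_r^{-1}w^r.$$

These problems converge to $\bar\pi$ and are primal and dual feasible. By Lemma 1, every $x\in\mathcal F(A^r,b^r)$ satisfies

$$(c^r)'x\ge-\bar\lambda'b^r-\tau_r^{-1}(w^r)'z^r\ge-\bar\lambda'b^r-\tau_r^{-1}\|z\|_2+\delta\tau_r.$$

Hence $\vartheta(\pi^r)\to+\infty$. ■

**Proposition 2** *We have $\limsup_{\pi\to\bar\pi}\vartheta(\pi)\le v^+$.*

**Proof.** We may assume (R⁺). Take a finite set $V\subset F$ as in (F3), and put

$$M:=1+\max_{v\in V}\|v\|_\infty,\qquad X:=[-M,M]^n.$$

Append the unperturbed inequalities $\pm x_j\le M$ to all systems, and let $\hat A$ denote the enlarged matrix. Theorem 1 applies to the polytope $F\cap X$.

We claim that, for $A\in\mathcal A$ near $\bar A$, no appended inequality is active on the whole of an $\hat A$-terminal face. Let $G$ be a nonempty face of $F\cap X$ on which some appended inequality is active. Let $K\subset T$ be the set of original indices active on $G$. Fix $z\in G\subset F_K$ and write $z=p+e$, with $p\in\operatorname{conv}V$ and $e\in\operatorname{rec}F_K$.

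If $G$ is $\hat A$-terminal, (F4) gives a convex combination $u$ of the active appended rows such that $-u\in\operatorname{cone}A_K$. Then $\|u\|_2\le\|u\|_1\le1$ and $u'z=M$, so

$$u'e=M-u'p\ge1.$$

By (4) and (R⁺), this cannot happen for $A$ near $\bar A$. There are finitely many faces, so the claim follows.

Thus, for such $A$, every $\hat A$-terminal face has the form $F_K\cap X$ with $K\in\mathcal K^+$. By (F3) it contains a point of $V$ that minimizes $\bar c'x$ on $F_K$. Theorem 1 now gives the following implication for all $(A,b)$ near $(\bar A,\bar b)$ with $A\in\mathcal A$:

$$\mathcal F(A,b)\cap X\ne\emptyset\ \Longrightarrow\ d(p,\mathcal F(A,b))\le\gamma\varepsilon\ \text{ for some }p\in\operatorname{conv}V\text{ with }\bar c'p\le v^+.\tag{10}$$

It remains to show that every consistent system sufficiently near $(\bar A,\bar b)$, with $A\in\mathcal A$, satisfies the premise of (10). Fix $v\in V$, and for $\theta\in[0,1]$ put $b_\theta:=(1-\theta)b^A(v)+\theta b$. The systems $(A,b_\theta)$ are consistent and at distance $O(\varepsilon)$ from the nominal one. By (F2), the function

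$$\varphi(\theta):=\min\{\|x\|_\infty\mid x\in\mathcal F(A,b_\theta)\}$$

is continuous, and $\varphi(0)\le M-1$. For small $\varepsilon$, (10) shows that $\varphi(\theta)\le M$ implies $\varphi(\theta)\le M-\frac12$. So $\varphi$ never takes the value $M$, and $\varphi(1)<M$.

Hence (10) applies to $(A,b)$, and it gives $\vartheta(\pi)\le v^++O(\|\pi-\bar\pi\|)$. ■

The next proposition makes the constant explicit. It uses a penalization in the manner of Ekeland's principle to replace optimal solutions, which may be unbounded, by points of controlled norm.

**Proposition 3** *Let $v^+<\infty$, and let $V\subset F$ be as in (F3). Suppose that $\pi^r\to\bar\pi$ in $\Pi$ and $\vartheta(\pi^r)\ge v^+$ for all $r$. Then there are a subsequence, points $x^r\to x$ with $\|x\|\le\max_{v\in V}\|v\|$, and a vector $\nu$ such that $\bar A'\nu=\bar c$, the vectors $\bar a_t$, $t\in\operatorname{supp}\nu$, are linearly independent, and*

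$$\vartheta(\pi^r)-v^+\le(c^r-\bar c)'x^r+\nu'\big(b^r-\bar b-(A^r-\bar A)x^r\big).\tag{11}$$

**Proof.** Choose $\rho>0$ with the following two properties.

(a) If $\pi\in\Pi$ and $\|\pi-\bar\pi\|\le2\rho$, then $\vartheta(\pi)\le v^++1$.

(b) If $A\in\mathcal A$, $\|A-\bar A\|\le2\rho$, $\|c-\bar c\|_*\le2\rho$ and $-c\in\operatorname{cone}A_J$, then $\bar c'z\le v^+$ for all $z\in F_J$.

Property (a) holds for small $\rho$ by Proposition 2. If (b) failed for arbitrarily small $\rho$, it would fail along a sequence with one fixed $J$, and hence with one fixed $z\in F_J$. Lemma 1 would then give problems in $\Pi$ converging to $\bar\pi$ whose values tend to $\bar c'z>v^+$. This contradicts Proposition 2.

The function $(c^r)'x+\rho\|x\|$ is coercive on $\mathcal F(A^r,b^r)$. Let $x^r$ minimize it there. By the optimality conditions there is $u^r$, with $\|u^r\|_*\le1$ and $(u^r)'x^r=\|x^r\|$, such that $x^r$ solves $(A^r,b^r,c^r+\rho u^r)$. For large $r$, (a) gives

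$$v^++\rho\|x^r\|\le(c^r+\rho u^r)'x^r\le v^++1.$$

So $\{x^r\}$ is bounded. Pass to a subsequence along which $x^r\to x$, $u^r\to u$, and the active set $J$ of $x^r$ in $(A^r,b^r)$ is constant. Then

$$x\in F_J,\qquad \bar c'x\ge v^+,\qquad -(c^r+\rho u^r)\in\operatorname{cone}A^r_J.$$

By (b), $x$ maximizes $\bar c'z$ on $F_J$, with value $v^+$.

For each $z\in F_J$, Lemma 1 shows that $z$ solves $(A^r,b^{A^r}(z),c^r+\rho u^r)$. Applying (a) and letting $r\to\infty$, we get $(\bar c+\rho u)'z\le v^++1$ on $F_J$. Write $x=p+e$, with $p\in\operatorname{conv}(V\cap F_J)$ and $e\in\operatorname{rec}F_J$. The last bound gives $(\bar c+\rho u)'e\le0$, while $\bar c'e=v^+-\bar c'p\ge0$. Hence $u'e\le0$, and

$$\|x\|=u'x\le u'p\le\max_{v\in V}\|v\|.$$

Since $x$ maximizes $\bar c'z$ on $F_J$, the vector $\bar c$ lies in the cone generated by $\bar a_t$, $t\in J(x)$, and $-\bar a_t$, $t\in J$. By Carathéodory's theorem, $\bar c=\bar A'\nu$, where $\nu$ is supported on linearly independent rows in $J(x)$ and $\nu_t\ge0$ for $t\notin J$. Then $\nu'\bar b=\bar c'x=v^+$ and $\nu'(b^r-A^rx^r)\ge0$. Therefore

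$$\vartheta(\pi^r)\le(c^r)'x^r+\nu'(b^r-A^rx^r),$$

which is (11). ■

**The dual family.** Write the dual of $\pi$ in the format (1):

$$\pi^*:\quad\text{minimize }b'\lambda\quad\text{subject to}\quad A'\lambda\le-c,\quad-A'\lambda\le c,\quad-\lambda\le0.\tag{12}$$

For $\pi\in\Pi$ we have $\vartheta(\pi^*)=-\vartheta(\pi)$. We apply Propositions 1–3 at $\bar\pi^*$, with the norm $\|\cdot\|_1$ on the variables and with the matrices of (12), $A\in\mathcal A$, as the admissible set. Three observations are needed.

1. A set of rows of (12) determines the face $\Lambda_K$, where $K$ indexes its rows in the third block. A nonnegative dependence $(\eta^1,\eta^2,\eta^3)$ among the rows means $\eta^3=A(\eta^1-\eta^2)$. Hence the sets $K$ arising from limiting supports of (12) are exactly those of $\mathcal K^-$.
2. For given $K$, the requirement in (R⁺) is strongest when all rows of the first two blocks are included, and it then becomes the requirement in (R⁻). Together with the first observation, this shows that the number (5) for $\bar\pi^*$ is $-v^-$.
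3. The right-hand sides produced by Proposition 1 have the form $(-c^r,c^r,0)$, with $c^r=\bar c-(A^r-\bar A)'z^r$. So the problems produced there are duals of problems in $\Pi$ that converge to $\bar\pi$.

**Theorem 2** *Let $\bar\pi$ be solvable and let $\mathcal A\ni\bar A$ be arbitrary. The set of all limits in $[-\infty,+\infty]$ of sequences $\vartheta(\pi^r)$, with $\pi^r\to\bar\pi$ in $\Pi$, is the interval $[v^-,v^+]$ given by (5) and (6). If $v^+$ is finite, it is the value of $\bar c'x$ on a minimal face of $F$. If $v^-$ is finite, it is the value of $-\bar b'\lambda$ at a vertex of $\Lambda$.*

**Proof.** Propositions 1 and 2 show that the largest limit is $v^+$. Applied to (12), they show that the smallest is $v^-$.

Let $\pi^r=(A^r,b^r,c^r)\to\bar\pi$ realize one of these two limits. Take $\bar x\in F^{op}$ and $\bar\lambda\in\Lambda^{op}$. By Lemma 1, $\bar x$ solves

$$\pi_0^r:=\big(A^r,\ b^{A^r}(\bar x),\ -(A^r)'\bar\lambda\big).$$

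Thus $\pi_0^r\to\bar\pi$ and $\vartheta(\pi_0^r)\to\vartheta(\bar\pi)$. The problems $\pi_0^r$ and $\pi^r$ have the same matrix. By (F2), the segment joining them lies in $\Pi$ and $\vartheta$ is continuous on it. So every number between $\vartheta(\bar\pi)$ and $\lim_r\vartheta(\pi^r)$ is also a limit.

The last two assertions follow from (5), (6) and (F3). ■

**Theorem 3** *Let $\bar\pi$ be solvable and let $\mathcal A\ni\bar A$ be arbitrary. With $\kappa$ as in (2),*

$$\limsup_{\pi\to\bar\pi,\ \pi\in\Pi}\frac{\operatorname{dist}\big(\vartheta(\pi),[v^-,v^+]\big)}{\|\pi-\bar\pi\|}\le\kappa.$$

**Proof.** Take a sequence $\pi^r$ realizing the upper limit, which we may assume positive, and put $\varepsilon_r:=\|\pi^r-\bar\pi\|$. After passing to a subsequence, either $\vartheta(\pi^r)>v^+$ for all $r$, or $\vartheta(\pi^r)<v^-$ for all $r$.

In the first case apply Proposition 3, with $V$ the set of feasible primal basic points. Then $\|x\|\le R_P$, and $-\nu$ is a dual basic point. By (11),

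$$\vartheta(\pi^r)-v^+\le\big(\|x^r\|+R_D(1+\|x^r\|)\big)\varepsilon_r\le(\kappa+o(1))\varepsilon_r.$$

In the second case apply Proposition 3 to (12), with $V$ the vertex set of $\Lambda$. We obtain $\lambda^r\to\lambda$ with $\|\lambda\|_1\le R_D$, and $\nu=(\nu^1,\nu^2,\nu^3)$. With $y:=\nu^1-\nu^2$, they satisfy $\bar Ay-\nu^3=\bar b$ and

$$v^--\vartheta(\pi^r)\le(b^r-\bar b)'\lambda^r-y'\big(c^r-\bar c+(A^r-\bar A)'\lambda^r\big).$$

The columns of $\bar A$ indexed by $S:=\operatorname{supp}y$, together with the unit vectors indexed by $\operatorname{supp}\nu^3$, are linearly independent. Hence $\bar A_{DS}$ is nonsingular for some $D\subset T\setminus\operatorname{supp}\nu^3$, and $\bar A_{DS}y_S=\bar b_D$. So $y$ is a primal basic point, and

$$v^--\vartheta(\pi^r)\le\big(\|\lambda^r\|_1+R_P(1+\|\lambda^r\|_1)\big)\varepsilon_r\le(\kappa+o(1))\varepsilon_r.\qquad■$$

**Corollary 2** *Let $\bar\pi$ be solvable and let $\mathcal A\ni\bar A$ be arbitrary. The following are equivalent:*

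*(i) $\vartheta^R$ is upper semicontinuous at $\bar\pi$;*

*(ii) $\vartheta^R$ is calm from above at $\bar\pi$;*

*(iii) $\overline{\operatorname{clm}}\,\vartheta^R(\bar\pi)\le\kappa$;*

*(iv) (R⁺) holds, and $F^{op}$ meets every nonempty $F_K$ with $K\in\mathcal K^+$.*

*Likewise, lower semicontinuity at $\bar\pi$, calmness from below at $\bar\pi$ and the inequality $\underline{\operatorname{clm}}\,\vartheta^R(\bar\pi)\le\kappa$ are each equivalent to:*

*(v) (R⁻) holds, and $\Lambda^{op}$ meets every nonempty $\Lambda_K$ with $K\in\mathcal K^-$.*

**Proof.** By Theorem 2 and (5), both (i) and (iv) say that $v^+=\vartheta(\bar\pi)$. This implies (iii) by Theorem 3, and (iii) ⇒ (ii) ⇒ (i) is clear. The proof from below is the same. ■

The first example shows a jump to an intermediate vertex. It also shows that calmness can hold at a limit of points of discontinuity.

**Example 1** For $0\le\beta<2$, consider

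$$\text{minimize }x_2\quad\text{s.t.}\quad-x_1\le0,\quad x_1\le1,\quad\beta x_1-x_2\le0,\quad x_2\le2,\quad0\cdot x_1\le0,$$

where the only uncertain matrix entry is $a_{51}$. Since $F$ is bounded, (R⁺) holds, and Lemma 2(i) gives $v^-=\vartheta(\bar\pi)=0$.

Every dependence among the rows has $\mu_3=\mu_4$, and $F_{\{3,4\}}=F_{\{1,2\}}=\emptyset$. So the sets occurring in (5) are $\emptyset$, $\{5\}$, $\{1,5\}$ and $\{2,5\}$. The cluster values form the interval $[0,\beta]$, whereas the objective ranges over $[0,2]$ on $F$.

For $\beta=0$, the function $\vartheta^R$ is calm at $\bar\pi$. Nevertheless the Slater condition fails, the rank of the implicit equality changes, and the feasible set can collapse to either of two opposite edges. Moreover, replacing $\bar c$ by $(\delta,1)'$, with $\delta>0$, gives a problem whose cluster values form $[0,\delta]$. So $\vartheta^R$ is not continuous on any neighborhood of $\bar\pi$.

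The second example shows that $\kappa$ can be attained, and that infeasible basic points cannot be omitted from its definition.

**Example 2** For $0<\theta<1$, consider the following variant of [10, Example 1]:

$$\text{minimize }x\quad\text{s.t.}\quad-x\le0,\quad\theta x\le0,\quad0\cdot x\le0,$$

with $a_3$ uncertain. Here $F=\{0\}$, so $\vartheta^R$ is calm at $\bar\pi$ by Lemma 2(i). We have $R_P=0$ and $\kappa=R_D=1/\theta$, attained at the infeasible dual basic point $(0,-1/\theta,0)'$.

For $0<\varepsilon\le\theta$, take $b_2=\varepsilon$, $a_3=-\varepsilon$ and $b_3=-\varepsilon^2/\theta$. This perturbation has norm $\varepsilon$ and feasible set $\{\varepsilon/\theta\}$. Hence $\overline{\operatorname{clm}}\,\vartheta^R(\bar\pi)=1/\theta$. With the matrix fixed, the calmness modulus is $1$ by [10, Theorem 4 and Corollary 4].

The last example shows that neither the quantization nor the linear rate survives if $b$ and $c$ are frozen.

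**Example 3** Let $\omega:(0,1]\to(0,1]$ be any function, and consider

$$\text{minimize }x_1\quad\text{s.t.}\quad0\le x_1\le1,\quad1\le x_2\le1,\quad-\theta x_1+\theta\omega(\theta)x_2\le0.$$

Here $\theta\in(0,1]$, and the last row is zero in the nominal problem. With $b$ and $c$ frozen, the optimal value is $\omega(\theta)$. As $\theta\downarrow0$ it can tend to any number in $[0,1]$, and it can tend to the nominal value $0$ arbitrarily slowly. When $b$ and $c$ are free, the cluster values form $[0,1]$ for every $\omega$.

## 5 Calmness under entrywise perturbations

For a general $\mathcal A$, any criterion must use some information about the matrices near $\bar A$. We now suppose that a set $E$ of entries is uncertain and that the others are exact:

$$\mathcal A=\mathcal A_E:=\{A\mid a_{tj}=\bar a_{tj}\text{ for all }(t,j)\notin E\}.$$

In this case (5) and (6) can be evaluated from $\bar\pi$ and $E$ alone. The procedure below is related to facial reduction [3] and constraint augmentation [1]. The idea of absorbing a residual into uncertain entries goes back to Oettli and Prager [16].

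To cover both the primal and the dual, let $\bar M$ be a $p\times q$ matrix with a set $E_M$ of uncertain entries and a set $\Sigma$ of *signed* rows. Call $M$ *admissible* if it agrees with $\bar M$ outside $E_M$. Put $Y:=\{y\in\mathbb R^p\mid y_\Sigma\ge0\}$, and let $\mathbb R^S$ be the space of vectors in $\mathbb R^q$ supported in $S$. Starting from $S_0:=\emptyset$, define

$$I_i:=\bigcup\{\operatorname{supp}y\mid y\in Y,\ \bar M'y\in\mathbb R^{S_i}\},\qquad S_{i+1}:=\{j\mid(t,j)\in E_M\text{ for some }t\in I_i\}.\tag{13}$$

Both sequences are nondecreasing, so $S_{k+1}=S_k$ for some $k\le q$. The *output* is $(I,S):=(I_k,S_k)$. Each $I_i$ is found by solving at most $2p$ linear feasibility problems.

**Lemma 3** *(i) There are admissible $M^r\to\bar M$ and $y^r\in Y$ with $(M^r)'y^r=0$ and $y^r_t>0$ for all $t\in\Sigma$ if and only if $\Sigma\subset I$.*

*(ii) The set of limits of sequences $(M^r)'y^r$, with admissible $M^r\to\bar M$ and $y^r\in Y$, is $\bar M'Y+\mathbb R^S$.*

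**Proof.** By convexity, for each $i$ there is $y^i\in Y$ with $\operatorname{supp}y^i=I_i$ and $\bar M'y^i\in\mathbb R^{S_i}$. Given $y^*\in Y$ and $w\in\bar M'y^*+\mathbb R^S$, put

$$y(\tau):=y^*+\sum_{i=0}^k\tau^{k+1-i}y^i\in Y,\qquad\tau>0.$$

The residual $\bar M'y(\tau)-w$ vanishes outside $S$. For $j\in S_{i+1}\setminus S_i$, its $j$th coordinate is a polynomial in $\tau$ of degree at most $k-i$. There is $t\in I_i$ with $(t,j)\in E_M$, and $y_t(\tau)$ has degree at least $k+1-i$. So a change of order $1/\tau$ in the entry $(t,j)$ cancels that coordinate of the residual.

Doing this for every $j\in S$ gives admissible matrices $M(\tau)\to\bar M$, as $\tau\to\infty$, with $M(\tau)'y(\tau)=w$. This proves one inclusion in (ii). With $y^*=0$ and $w=0$, it proves sufficiency in (i).

For the converses, let $Z$ be the sum of $\mathbb R^S$ and the span of the rows of $\bar M$ indexed by $I$. Adding large multiples of $y^k$ shows that

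$$Z=\{\bar M'y\mid y\in Y,\ \operatorname{supp}y\subset I\}+\mathbb R^S.\tag{14}$$

Suppose that $y\in Y$ vanishes on $I$ and $\bar M'y\in Z$. By (14) there is $\tilde y\in Y$, supported in $I$, with $\bar M'(y+\tilde y)\in\mathbb R^S$. The definition of $I$ then forces $y=0$.

The rows indexed by $I$ of every admissible $M$ lie in $Z$, because $S_{k+1}=S$. By compactness there is therefore $\delta>0$ such that

$$d_2(M'y,Z)\ge\delta\sum_{t\notin I}|y_t|$$

for all $y\in Y$ and all admissible $M$ near $\bar M$. In particular, $M'y=0$ implies $\operatorname{supp}y\subset I$, which gives necessity in (i).

If $(M^r)'y^r\to w$, the same inequality shows that the parts of $y^r$ outside $I$ are bounded. A cluster point $y^*\in Y$ of those parts satisfies $w-\bar M'y^*\in Z$. Now (14) completes the proof of (ii). ■

For $K\subset T$ we run (13) in two ways.

- The *primal run* uses $\bar M=\bar A_K$, with all rows signed and the uncertain entries inherited from $E$. Its output column set is $S^+(K)\subset\{1,\dots,n\}$.
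- The *dual run* uses the rows of $\bar A'$, unsigned and with the transposed pattern, together with the rows of $-I_m$ indexed by $K$, signed and exact. Its output column set is $S^-(K)\subset T$.

A run *succeeds* if its output row set contains all the signed rows.

**Theorem 4** *Let $\bar\pi$ be solvable and $\mathcal A=\mathcal A_E$.*

*(i) A set $K$ belongs to $\mathcal K^+$ (respectively, $\mathcal K^-$) if and only if its primal (respectively, dual) run succeeds.*

*(ii) (R⁺) holds if and only if, whenever $F_K\ne\emptyset$, all recession directions of $F_K$ vanish on $S^+(K)$. Similarly, (R⁻) holds if and only if, whenever $\Lambda_K\ne\emptyset$, all recession directions of $\Lambda_K$ vanish on $S^-(K)$.*

*(iii) Given rational $\bar\pi$ and $E$, deciding whether $\vartheta^R$ is calm (equivalently, continuous) at $\bar\pi$ is coNP-complete. It remains so when $F$ is bounded and $E$ lies in a single row.*

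**Proof.** Part (i) is Lemma 3(i).

(ii) By (4), the condition in (R⁺) for $K$ and $e$ says that $w'e\ge0$ for every limit $w$ of vectors in $\operatorname{cone}A_K$ as $A\to\bar A$. By Lemma 3(ii), these limits form the set $\operatorname{cone}\bar A_K+\mathbb R^{S^+(K)}$. Since $\bar A_Ke=0$, the condition means that $e$ vanishes on $S^+(K)$. The same argument applies to the dual run, whose matrix $\bar M$ annihilates $\operatorname{rec}\Lambda_K$.

(iii) By Corollary 2, failure of calmness is certified by a single set $K$ that violates (iv) or (v). By (i) and (ii), the violation can be verified by solving polynomially many linear programs of polynomial size. So the problem is in coNP.

For hardness, we use the NP-complete problem of deciding whether a graph has a cut with more than $k$ edges [8]. Given a graph with $N$ edges and an integer $k\ge0$, consider the problem of minimizing $\xi$, in the variables $(x,y,\xi)$, subject to

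$$0\le x_i\le1,\qquad|x_i-x_j|\le y_{ij}\le1,\qquad\sum_{ij}y_{ij}-k\le\xi,\qquad0\le\xi\le N,\qquad0'x\le0.$$

Here $i$ runs over the vertices and $ij$ over the edges. Only the coefficients of $x$ in the last row are uncertain. The nominal value is $0$ and $F$ is bounded, so (R⁺) holds and $\vartheta^R$ is calm from below. For $x$ in the unit cube, the least feasible $\xi$ is

$$g(x):=\max\Big\{0,\ \sum_{ij}|x_i-x_j|-k\Big\}.$$

Suppose that a $0$–$1$ vector $x^*$ defines a cut with more than $k$ edges. Replace the last row by $\theta(\mathbf 1-2x^*)'(x-x^*)\le0$. For every $\theta>0$ this forces $x=x^*$, and the optimal value is $g(x^*)\ge1$. So $\vartheta^R$ is not calm.

If there is no such cut, then $g$ vanishes on the whole cube, by convexity. Let $K\in\mathcal K^+$ and $z\in F_K$. Take $A\in\mathcal A_E$ and $\mu\ge0$ with $A'\mu=0$ and $\operatorname{supp}\mu=K$. There is $z^*\in F^{op}$ with the same $x$-part as $z$. Then $(A-\bar A)(z^*-z)=0$, and

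$$\mu's(z^*)=\mu's(z)-\mu'A(z^*-z)=0.$$

Hence $z^*\in F_K$, and $\vartheta^R$ is calm by Corollary 2. ■

## 6 Conclusions

Table 1 summarizes the results for a solvable nominal problem, an arbitrary set $\mathcal A\ni\bar A$, and free perturbations of $b$ and $c$.

**Table 1: Local behavior of $\vartheta^R$ at $\bar\pi$**

| | From below | From above |
|---|---|---|
| Extreme cluster value | $v^-$, see (6) | $v^+$, see (5) |
| It is finite if and only if | (R⁻) holds | (R⁺) holds |
| If finite, it is obtained by | deleting the constraints of some $K\in\mathcal K^-$ | turning the constraints of some $K\in\mathcal K^+$ into equations |
| Estimate, with $\varepsilon=\Vert\pi-\bar\pi\Vert$ | $\vartheta^R(\pi)\ge v^--(\kappa+o(1))\varepsilon$ | $\vartheta^R(\pi)\le v^++(\kappa+o(1))\varepsilon$ |
| Criterion for semicontinuity and for calmness | Corollary 2(v) | Corollary 2(iv) |

As $\mathcal A$ ranges over all sets of matrices containing $\bar A$, only finitely many intervals $[v^-,v^+]$ occur. Each one-sided calmness modulus is either infinite or at most $\kappa$. The constant $\kappa$ is attained in Example 2, but in general it is only an upper bound. We have not computed the exact finite modulus for arbitrary $\mathcal A$. The neighborhood on which the estimates hold may depend on $\mathcal A$.

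### 6.1 Calmness and regularity

Two known situations can be read off from Corollary 2.

First, let $\mathcal A=\{\bar A\}$. If $\bar A'\mu=0$, then $\mu's(z)$ does not depend on $z$. So every nonempty $F_K$ with $K\in\mathcal K^+$ equals $F$. Condition (R⁺) holds because $\bar A_Ke=0$ for $e\in\operatorname{rec}F_K$. The same reasoning applies to (12). This recovers the finiteness of the moduli studied in [10].

Second, suppose that there is a Slater point $\hat x$. If $K\neq\emptyset$ and $z\in F_K$, then $h:=z-\hat x$ satisfies $A_Kh>0$ for all $A$ near $\bar A$. Hence $K\notin\mathcal K^+$. For $e\in\operatorname{rec}F_K$ and $\theta>0$ we also have $A_K(e+\theta h)>0$ near $\bar A$, which gives (R⁺). So $\vartheta^R$ is calm from above for every $\mathcal A$.

The bound derived from Renegar's theorem [19] in [10, Corollary 5] requires positive distances to primal and dual infeasibility. The constant $\kappa$ is finite at every solvable problem, and it bounds the calmness modulus of $\vartheta^R$ under the sole condition that $\vartheta^R$ be continuous there. That condition is also necessary for the modulus to be finite.

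## References

[1] K. AVRACHENKOV, R. S. BURACHIK, J. A. FILAR, V. GAITSGORY, *Constraint augmentation in pseudo-singularly perturbed linear programs*, Math. Program. 132 (2012), pp. 179–208.

[2] B. BANK, J. GUDDAT, D. KLATTE, B. KUMMER, K. TAMMER, *Non-Linear Parametric Optimization*, Akademie-Verlag, Berlin, 1982.

[3] J. M. BORWEIN, H. WOLKOWICZ, *Facial reduction for a cone-convex programming problem*, J. Austral. Math. Soc. Ser. A 30 (1981), pp. 369–380.

[4] M. J. CÁNOVAS, M. J. GISBERT, D. KLATTE, J. PARRA, *Projection-based local and global Lipschitz moduli of the optimal value in linear programming*, J. Optim. Theory Appl. 193 (2022), pp. 280–299.

[5] M. J. CÁNOVAS, A. HANTOUTE, J. PARRA, F. J. TOLEDO, *Calmness modulus of fully perturbed linear programs*, Math. Program. 158 (2016), pp. 267–290.

[6] A. DANIILIDIS, M. A. GOBERNA, M. A. LÓPEZ, R. LUCCHETTI, *Lower semicontinuity of the feasible set mapping of linear systems relative to their domains*, Set-Valued Var. Anal. 21 (2013), pp. 67–92.

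[7] G. B. DANTZIG, J. FOLKMAN, N. SHAPIRO, *On the continuity of the minimum set of a continuous function*, J. Math. Anal. Appl. 17 (1967), pp. 519–548.

[8] M. R. GAREY, D. S. JOHNSON, L. STOCKMEYER, *Some simplified NP-complete graph problems*, Theoret. Comput. Sci. 1 (1976), pp. 237–267.

[9] M. J. GISBERT, M. J. CÁNOVAS, J. PARRA, F. J. TOLEDO, *Lipschitz modulus of the optimal value in linear programming*, J. Optim. Theory Appl. 182 (2019), pp. 133–152.

[10] M. J. GISBERT, M. J. CÁNOVAS, J. PARRA, F. J. TOLEDO, *Calmness of the optimal value in linear programming*, SIAM J. Optim. 28 (2018), pp. 2201–2221.

[11] M. HLADÍK, *Linear programming sensitivity measured by the optimal value worst-case analysis*, arXiv:2307.06733, 2023.

[12] A. J. HOFFMAN, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards 49 (1952), pp. 263–265.

[13] J. G. KEMENY, J. L. SNELL, *Finite Markov Chains*, Van Nostrand, Princeton, 1960.

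[14] D. KLATTE, *Lipschitz stability for a class of parametric optimization problems with polyhedral feasible set mapping*, preprint, Optimization Online, 2025.

[15] D. H. MARTIN, *On the continuity of the maximum in parametric linear programming*, J. Optim. Theory Appl. 17 (1975), pp. 205–210.

[16] W. OETTLI, W. PRAGER, *Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides*, Numer. Math. 6 (1964), pp. 405–409.

[17] F. ORDÓÑEZ, R. M. FREUND, *Computational experience and the explanatory value of condition measures for linear optimization*, SIAM J. Optim. 14 (2003), pp. 307–333.

[18] A. A. PERVOZVANSKII, V. G. GAITSGORI, *Theory of Suboptimal Decisions*, Kluwer, Dordrecht, 1988.

[19] J. RENEGAR, *Some perturbation theory for linear programming*, Math. Program. 65 (1994), pp. 73–91.

[20] S. M. ROBINSON, *A characterization of stability in linear programming*, Oper. Res. 25 (1977), pp. 435–447.

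[21] S. M. ROBINSON, *Some continuity properties of polyhedral multifunctions*, Math. Program. Study 14 (1981), pp. 206–214.

[22] R. J.-B. WETS, *On the continuity of the value of a linear program and of related polyhedral-valued multifunctions*, Math. Program. Study 24 (1985), pp. 14–29.

[23] A. C. WILLIAMS, *Marginal values in linear programming*, J. Soc. Indust. Appl. Math. 11 (1963), pp. 82–94.
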